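# Optimal Feature Maps for Hilbertian Metrics on Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of computing a Hilbert space embedding for the covariant Hilbertian metrics on probability measures. This class contains the Hellinger, Jensen–Shannon, symmetric $\chi^2$ and total variation metrics. The measures live on strings of length $n$ and are known only through their next-symbol probabilities. We show that every such measure can be converted, on its own, into a random histogram with $n^{o(1)}$ nonzero bins, so that all of these metrics are approximately preserved. The conversion takes $\exp(O(\log^{3/2}n))$ queries. We then prove that no feature map of any kind can do better, apart from the constant in the exponent. The same sharp bound follows for coupling two sequence models without communication. For product measures and Markov chains the histograms can be computed in polynomial time.

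## 1 Introduction

Hein and Bousquet [12] placed the usual Hilbertian distances between probability measures in one family of covariant metrics. They proposed to use these metrics on histograms, and also on statistical models fitted to the data. For histograms the embedding into Hilbert space was later made explicit [19, 1], at a cost at least proportional to the number of bins. A model of strings of length $n$ has exponentially many bins, so these constructions do not apply to it. An explicit embedding is nevertheless desirable:

- Linear methods can replace the computation of a full kernel matrix.
- A Gram matrix of features is positive definite, whereas a matrix of Monte Carlo estimates need not be.
- Each model is processed once, and can afterwards be compared with any other model through its feature vector.

In this paper we ask how expensive such an embedding is when a model is given by its next-symbol probabilities. This form of access is available for Markov chains, mixtures of product measures, hidden Markov models and neural language models. The answer is

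$$\exp\big(\Theta(\log^{3/2}n)\big)$$

queries, for every metric in the family. Since a single distance can be estimated with $O(n)$ queries, feature maps are superpolynomially more expensive than kernel evaluations.

Section 2 states the result and relates it to earlier work. Section 3 introduces the metric on $\mathbb R_+$ from which Section 4 builds the feature map. Section 5 proves the lower bound, and Section 6 gives applications.

## 2 Kernel Evaluations versus Feature Maps

The metrics of [12] rest on the following characterization.

**Theorem 2.1 (Fuglede [11])** *The continuous Hilbertian metrics $d$ on $\mathbb R_+$ with $d^2(cs,ct)=c\,d^2(s,t)$ for all $c>0$ are exactly those of the form*

$$d^2(s,t)=\int_{\mathbb R_+}\big|s^{1/2+i\lambda}-t^{1/2+i\lambda}\big|^2\,d\rho(\lambda),$$

*where $\rho$ is a nonzero finite measure.*

We normalize $\rho$ to be a probability measure. For nonnegative integrable functions $p,q$ on any measure space, the associated *covariant metric* is given by $D^2(p,q)=\int d^2(p,q)$. The choice $\rho=\delta_0$ gives the Hellinger metric $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Other choices give, as $D^2$, the Jensen–Shannon divergence, the symmetric $\chi^2$-measure and $\|p-q\|_1$.

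For $s,t>0$ and $u=\log(s/t)$ we have

$$d^2(s,t)=(\sqrt s-\sqrt t)^2+\sqrt{st}\int(2-2\cos\lambda u)\,d\rho(\lambda)$$

and

$$(\sqrt s-\sqrt t)^2=4\sqrt{st}\,\sinh^2(u/4)\ge\tfrac14\sqrt{st}\,u^2. \tag{1}$$

In particular $H\le D$ and $d^2(s,t)\le2(s+t)$.

Let $\eta(s)$ be the supremum of $D(p,q)$ over probability densities with $H(p,q)\le s$. By (1),

$$\eta(s)^2\le s^2+4\int\min(\lambda^2s^2,1)\,d\rho(\lambda),$$

so $\eta(s)\to0$ as $s\to0$.

Let $\Sigma$ be a finite alphabet with at least two letters, and let $\mathcal M^1_+(\Sigma^n)$ be the set of probability measures on $\Sigma^n$. A *query* to $P$ is a string $u$ of length less than $n$. Its answer is the conditional distribution of the next symbol given the prefix $u$, or a fixed default if $u$ has probability zero.

**Definition 2.1** *A feature map with $T$ queries is a measurable procedure which, given a random seed, makes at most $T$ adaptive queries to $P$ and returns a vector $\Phi(P)$ in a separable real Hilbert space. The same seed is used for all $P$. The map is $\varepsilon$-accurate for $D$ if, for all $P,Q\in\mathcal M^1_+(\Sigma^n)$,*

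$$\Pr\Big[\,\big|\,\|\Phi(P)-\Phi(Q)\|^2-D^2(P,Q)\big|\le\varepsilon\Big]\ge\tfrac23 .$$

Accuracy in expectation alone would be too weak a requirement. One uniformly chosen bin, suitably rescaled, achieves it with exponentially large variance. Our main result is the following.

**Theorem 2.2** *Let $D$ be a covariant metric and $0<\varepsilon\le1/4$. Let $T(n)$ be the least number of queries of an $\varepsilon$-accurate feature map for $D$ on $\mathcal M^1_+(\Sigma^n)$. There are $c_1,c_2>0$, depending only on $D$ and $\varepsilon$, such that for all large $n$*

$$\exp(c_1\log^{3/2}n)\le T(n)\le\exp(c_2\log^{3/2}n).$$

For comparison, $D^2(P,Q)$ is the mean of $2d^2(P(x),Q(x))/(P(x)+Q(x))\in[0,4]$ under $(P+Q)/2$. With both models at hand it can therefore be estimated with $O(n/\varepsilon^2)$ queries. Much more is known about this pairwise problem. See [14] for kernels between models, and [10, 6, 17] for total variation between Markov chains, mixtures and autoregressive models. Those algorithms treat $P$ and $Q$ together and do not produce an embedding.

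Tensor sketches [2, 18] do give embeddings when the powers $P^{1/2+i\lambda}$ are tensors of low rank, as for product measures and Markov chains. This structure is in general lost already for mixtures. We know of no earlier subexponential upper bound or superpolynomial lower bound on $T(n)$.

## 3 A Localized Hilbertian Metric on $\mathbb R_+$

Correlated sampling [13] represents a number $s\ge0$ by the indicator of $[0,s]$. This representation can be subsampled, but it turns the squared Hellinger distance into total variation. We need a representation that can be subsampled and hardly changes the Hellinger distance.

We obtain it from a sine window on a logarithmic scale. The sine window, and the use of the Hellinger distance in correlated sampling, appear in [15, 4]. Spreading mass over many logarithmic scales is the idea behind embezzling states [7].

Fix $m\ge1$ and $W\ge2$, and put $M=me^W$. Let

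$$\psi(v)=\sqrt{2/W}\,\sin\big(\pi(v-\log m)/W\big)\quad\text{for }v\in[\log m,\log M],$$

and let $\psi=0$ elsewhere. Then $\|\psi\|_2=1$ and $\|\psi'\|_2=\pi/W$. The function $g(t)=\psi(\log t)^2/t$ is a probability density supported in $[m,M]$, and $g\le1/m$.

For a probability density $p$ on a measure space $\Omega$, define on $\Omega\times(0,\infty)$

$$p^\sharp(a,t)=g\big(t/p(a)\big),$$

with $p^\sharp(a,t)=0$ if $p(a)=0$. The second factor carries Lebesgue measure.

**Lemma 3.1** *We have $\int p^\sharp(a,t)\,dt=p(a)$ and $p^\sharp\le1/m$. The set $\{p^\sharp>0\}$ has measure at most $M$. Moreover*

$$H^2(p^\sharp,q^\sharp)\le(1+4\pi^2/W^2)\,H^2(p,q).$$

**Proof:** The first three claims follow from the properties of $g$. For numbers $p,q>0$, the substitution $t=e^v$ gives

$$\int\Big(\sqrt{g(t/p)}-\sqrt{g(t/q)}\Big)^2dt=(\sqrt p-\sqrt q)^2+\sqrt{pq}\,\big\|\psi(\cdot-\log p)-\psi(\cdot-\log q)\big\|_2^2 .$$

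The last squared norm is at most $(\pi/W)^2\log^2(p/q)$, so (1) applies. If $pq=0$, the integral equals $(\sqrt p-\sqrt q)^2$. Now integrate over $\Omega$. □

By Plancherel's theorem, the metric in this proof is the member of Fuglede's family whose measure $\rho$ is the power spectrum of $\psi$. A wide window concentrates $\rho$ near the Hellinger point $\lambda=0$.

## 4 Sparse Histograms for $\mathcal M^1_+(\Sigma^n)$

After padding the strings with a constant symbol, we may assume $n=2^{\ell-1}$.

**Theorem 4.1** *Let $\alpha,\delta\in(0,1]$ and $M=(32\ell/\delta)\,e^{9\sqrt\ell/\alpha}$. There are a countable set $I$ and a seeded algorithm which assigns to each $P\in\mathcal M^1_+(\Sigma^n)$ a histogram $\tilde P:I\to\mathbb R_+$ with the following properties.*

*(a) In expectation, $\tilde P$ has at most $M$ nonzero bins and is computed with at most $(1+M)^{\ell-1}$ queries.*

*(b) For every covariant metric $D$ and all $P,Q$,*

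$$\Big|\big(\mathbb E\,D^2(\tilde P,\tilde Q)\big)^{1/2}-D(P,Q)\Big|\le2\eta\big(\alpha H(P,Q)\big),\qquad \operatorname{Var}D^2(\tilde P,\tilde Q)\le\delta .$$

The histogram does not depend on $D$. For the Hellinger, Jensen–Shannon and $\chi^2$ metrics one has $\eta(s)\le\sqrt2\,s$, so the first bound in (b) is a relative error bound.

We take $m=32\ell/\delta$ and $W=9\sqrt\ell/\alpha$. The construction first lifts $P$ to a density on a larger space, and then restricts this density to a random countable set.

### 4.1 The lift

Put $\Omega_0=\Sigma\times(0,\infty)$ and $\Omega_h=\Omega_{h-1}\times\Omega_{h-1}\times(0,\infty)$. These spaces carry the product $\nu_h$ of counting and Lebesgue measures. A point $c\in\Omega_h$ contains a string $x(c)$ of length $2^h$.

For a measure $P$ on strings of length $2^h$ we define a density $\hat P$ on $\Omega_h$. If $h=0$, let $\hat P=P^\sharp$. Otherwise let $P_*$ be the law of the first half, and let $P_u$ be the law of the second half given that the first half is $u$. Set

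$$P^\circ(a,b)=\widehat{P_*}(a)\,\widehat{P_{x(a)}}(b),\qquad\hat P=(P^\circ)^\sharp .$$

Conditional laws at null prefixes are multiplied by zero and play no role. By induction, the image of $\hat P$ under $x(\cdot)$ is $P$.

**Lemma 4.1** *For $P,Q\in\mathcal M^1_+(\Sigma^n)$ we have $H^2(\hat P,\hat Q)\le(1+\alpha^2)H^2(P,Q)$.*

**Proof:** Since $H^2(p,q)=2-2\int\sqrt{pq}$, joint densities $p(a)p_a(b)$ and $q(a)q_a(b)$ have squared Hellinger distance

$$H^2(p,q)+\int\sqrt{p(a)q(a)}\;H^2(p_a,q_a)\,da. \tag{2}$$

Suppose that lifting to $\Omega_{h-1}$ increases $H^2$ by a factor of at most $K$. By the Cauchy–Schwarz inequality, the integral of $(\widehat{P_*}\widehat{Q_*})^{1/2}$ over $\{a:x(a)=u\}$ is at most $\sqrt{P_*(u)Q_*(u)}$. Using (2) twice, we get

$$H^2(P^\circ,Q^\circ)\le K\Big[H^2(P_*,Q_*)+\sum_u\sqrt{P_*(u)Q_*(u)}\,H^2(P_u,Q_u)\Big]=K\,H^2(P,Q).$$

By Lemma 3.1, each of the $\ell$ levels therefore costs one factor $1+4\pi^2/W^2$. Their product is at most $e^{\alpha^2/2}\le1+\alpha^2$. □

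The lemma says that $x(\cdot)$ is an almost sufficient statistic for the lifted pair. This lets us pass to the other metrics.

**Lemma 4.2** *For every covariant metric, $|D(\hat P,\hat Q)-D(P,Q)|\le2\eta(\alpha H(P,Q))$.*

**Proof:** Write $\hat P(x,t)=P(x)p_x(t)$ and $\hat Q(x,t)=Q(x)q_x(t)$, where $t$ collects the real coordinates. By (2) and Lemma 4.1,

$$\sum_x\sqrt{P(x)Q(x)}\,H^2(p_x,q_x)\le\alpha^2H^2(P,Q).$$

Let $r_x=p_x$ if $P(x)\ge Q(x)$, and $r_x=q_x$ otherwise. Put $P'(x,t)=P(x)r_x(t)$ and $Q'(x,t)=Q(x)r_x(t)$. Then

$$H^2(\hat P,P')+H^2(\hat Q,Q')=\sum_x\min(P(x),Q(x))\,H^2(p_x,q_x)\le\alpha^2H^2(P,Q).$$

Homogeneity of $d^2$ gives $D(P',Q')=D(P,Q)$. The claim follows from the triangle inequality for $D$. □

### 4.2 The random bins

All Poisson processes here have unit rate on $(0,\infty)$. We define random countable sets $\Pi_h\subset\Omega_h$, which do not depend on $P$.

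The set $\Pi_0$ consists of an independent Poisson process above each letter. For $h\ge1$, take

- a copy $\Pi$ of $\Pi_{h-1}$;
- for each $a\in\Pi$, an independent copy $\Pi^a$ of $\Pi_{h-1}$;
- for each $a\in\Pi$ and $b\in\Pi^a$, an independent Poisson process $N^{a,b}$.

Let $\Pi_h=\{(a,b,t):a\in\Pi,\ b\in\Pi^a,\ t\in N^{a,b}\}$. By induction, for measurable $F\ge0$,

$$\mathbb E\sum_{c\in\Pi_h}F(c)=\int F\,d\nu_h. \tag{3}$$

Label each point by its letters and by the ranks of its real coordinates in their Poisson processes. The labels of $\Pi_{\ell-1}$ form a fixed countable set $I$. We define $\tilde P$ as the restriction of $\hat P$ to $\Pi_{\ell-1}$.

**Lemma 4.3** *If $0\le F\le\hat P$, then $\operatorname{Var}\sum_{c\in\Pi_{\ell-1}}F(c)\le\delta/16$.*

**Proof:** Let $V_h$ be the supremum of the corresponding variance on $\Omega_h$, over all $P$ and all $0\le F\le\hat P$. A Poisson sum has variance $\int F^2$, so $V_0\le1/m$.

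For $h\ge1$ put

$$F^\circ(a,b)=\int F(a,b,t)\,dt\le P^\circ(a,b),\qquad F_*(a)=\int F^\circ(a,b)\,d\nu_{h-1}(b)\le\widehat{P_*}(a).$$

Conditioning on the three stages of the construction, we can write the variance as

$$\operatorname{Var}\sum_{a\in\Pi}F_*(a)+\mathbb E\operatorname{Var}\Big(\sum_{a\in\Pi}\sum_{b\in\Pi^a}F^\circ(a,b)\,\Big|\,\Pi\Big)+\int F^2\,d\nu_h. \tag{4}$$

The first term is at most $V_{h-1}$ and the third is at most $1/m$. Since the $\Pi^a$ are independent, the second is at most $V_{h-1}\int(\widehat{P_*})^2\le V_{h-1}/m$.

Hence $1+V_h\le(1+1/m)(1+V_{h-1})$, and $V_{\ell-1}\le e^{\ell/m}-1\le\delta/16$. □

We can now prove Theorem 4.1.

**Proof:** By (3) and Lemma 3.1, a histogram at any level has at most $M$ nonzero bins in expectation. It is computed recursively:

1. List the nonzero bins $a\in\Pi$ of the histogram of $P_*$.
2. For each of them, list the nonzero bins $b\in\Pi^a$ of the histogram of $P_{x(a)}$.
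3. Read $N^{a,b}$ up to time $MP^\circ(a,b)$ and evaluate $\hat P$ at the points found.

Level zero takes one query. Since $\Pi^a$ is independent of $\Pi$, each further level multiplies the bound on the expected number of queries by $1+M$. This proves (a).

By (3), $\mathbb E\,D^2(\tilde P,\tilde Q)=D^2(\hat P,\hat Q)$, so Lemma 4.2 gives the first part of (b). Since $d^2(s,t)\le2(s+t)$, we can write $d^2(\hat P,\hat Q)=2F+2F'$ with $0\le F\le\hat P$ and $0\le F'\le\hat Q$. By Lemma 4.3, the standard deviation of $D^2(\tilde P,\tilde Q)$ is at most $4\sqrt{\delta/16}=\sqrt\delta$. □

**Proof of the upper bound in Theorem 2.2:** Let

$$\Phi(P)=\big(\tilde P(c)^{1/2+i\lambda}\big)_{c,\lambda}\in\ell_2(I;L_2(\rho)),$$

regarded as a real Hilbert space. Then $\|\Phi(P)-\Phi(Q)\|=D(\tilde P,\tilde Q)$.

Choose $\alpha$ with $8\eta(\sqrt2\,\alpha)\le\varepsilon/2$, and take $\delta=\varepsilon^2/24$. Since $D\le2$ on probability densities, the bias of $D^2(\tilde P,\tilde Q)$ is at most $\varepsilon/2$. By Chebyshev's inequality, it deviates from its mean by more than $\varepsilon/2$ with probability at most $1/6$.

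Stop the algorithm and return $0$ if it needs more than $12(1+M)^{\ell-1}$ queries. This happens for $P$ or $Q$ with probability at most $1/6$. Finally, $\ell\log(1+M)=O(\ell^{3/2})$. □

A shared random projection reduces the features to dimension $O(\varepsilon^{-2})$, after adjusting the constants.

## 5 The Lower Bound

The construction uses $\log n$ windows, each of width $\sqrt{\log n}$. The same count gives the maximal error of the binary tree mechanism for private counting [9] with Gaussian noise, which Bairaktari and Larsen showed to be optimal [3]. That analogy suggested the multiscale argument below. The recursion for maxima that we use goes back to Dekking and Host [8].

We prove that the cost is unavoidable even if one only wants to tell nearly equal measures from nearly disjoint ones.

**Theorem 5.1** *Let $0<\gamma<1$. Let $\Phi$ be a feature map on $\mathcal M^1_+(\Sigma^n)$ with $T$ queries and $\|\Phi\|\le1$. Put $K(P,Q)=\mathbb E\langle\Phi(P),\Phi(Q)\rangle$, and suppose that for some $a$*

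$$K(P,Q)\ge a+\gamma\ \text{ if }H^2(P,Q)\le\gamma,\qquad K(P,Q)\le a\ \text{ if }H^2(P,Q)\ge2-\gamma .$$

*Then $T\ge\exp(c\log^{3/2}n)$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $\gamma$.*

By using two letters and padding at the front, we may work with strings in $\{\pm1\}^{n+1}$, where now $n=4^h$ is large.

To each string $u$ of length less than $n$ attach a standard Gaussian variable $\theta_u$. To each $x\in\{\pm1\}^n$ attach a uniform sign $z_x$. These variables are independent of each other and of the seed, and $\mathbb E$ averages over everything. Put

$$P_\theta(x)=\prod_{j=1}^n\frac{\exp(x_j\theta_{x_{<j}})}{2\cosh\theta_{x_{<j}}},\qquad L_x=\sum_{j=1}^nx_j\theta_{x_{<j}} .$$

Let $P_{\theta,z}$ be the law of $(x,z_x)$ for $x\sim P_\theta$. A query reveals one coordinate of $(\theta,z)$. We write $\Phi(\theta,z)$ for $\Phi(P_{\theta,z})$.

We write $x\succeq u$ if $x$ extends or equals $u$. A variable lies *below* $u$ if its index extends or equals $u$, and $\mathbb E_u$ averages over the variables below $u$. Finally set

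$$\tau=\gamma^2/16,\qquad \kappa=\tfrac12\,\mathbb E[\theta_u\tanh\theta_u]>0.$$

### 5.1 From features to weights on strings

We first measure how much the feature vector depends on the last symbol after $x$. Gradients are taken with respect to $\theta$.

**Lemma 5.1** *There are bounded functions $F_x\ge4^{-n}$ of the seed, $\theta$ and $z$, smooth in $\theta$ with bounded gradients, such that*

*(i) $\tau\le\mathbb E\sum_xF_x\le2/\tau$;*

*(ii) $\mathbb E\sum_xF_xL_x\ge\kappa\tau n$;*

*(iii) $\mathbb E\sum_x|\nabla F_x|^2/F_x\le40n/\tau^2$;*

*(iv) the functions $w_u=\mathbb E_u\sum_{x\succeq u}F_x$ satisfy $w_u\le2/\tau$ and $\sum_{|u|=k}\sqrt{w_u}\le(T+1)/\sqrt\tau$ for $1\le k\le n$.*

**Proof:** *Smoothing.* Let $(\theta',z')$ be a noisy copy of $(\theta,z)$, with independent noise in each coordinate. The pairs $(\theta_u,\theta'_u)$ are jointly Gaussian with correlation $e^{-\tau/n}$, and the pairs $(z_x,z'_x)$ have correlation $e^{-\tau}$. Let $U$ be the corresponding noise operator, and put $\Psi=U\Phi$. Since $\Phi$ is bounded, $\Psi$ is smooth in $\theta$ with bounded derivatives.

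Write $\Psi=\sum_S\Psi_S\,z^S$ for the Walsh expansion in $z$, and let $\Delta_x\Psi=\sum_{S\ni x}\Psi_S\,z^S$. The operator $U$ multiplies a term of Hermite degree $i$ and Walsh degree $s$ by $e^{-\tau i/n-\tau s}$. Hence

$$\mathbb E\sum_x\|\Delta_x\Psi\|^2\le\max_s\,se^{-2\tau s}\le\frac1\tau,\qquad \mathbb E\sum_x\|\nabla\Delta_x\Psi\|^2\le\max_{i,s}\,is\,e^{-2\tau i/n-2\tau s}\le\frac n{\tau^2}. \tag{5}$$

*A close pair and a distant pair.* Let $\mathcal T=\{x:L_x\ge\kappa n\}$. If $\theta$ is random and $x\sim P_\theta$, the summands of $L_x$ are independent, with mean $2\kappa$ and second moment $1$. Thus $\mathbb E P_\theta(\mathcal T^c)\le1/(\kappa^2n)$. Let $z^*$ be $z$ with its signs reversed on $\mathcal T$.

The Kullback–Leibler divergence between the next-symbol laws of $P_\theta$ and $P_{\theta'}$ at $u$ is at most $(\theta_u-\theta'_u)^2/2$. This bound has mean at most $\tau/n$ and is independent of the probability of reaching $u$. The chain rule gives

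$$\mathbb EH^2(P_\theta,P_{\theta'})\le\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta'})\le\tau.$$

Since $\Pr[z_x\ne z'_x]\le\tau/2$, equation (2) yields

$$\mathbb EH^2(P_{\theta,z},P_{\theta',z'})\le2\tau .$$

Next, $z^*_x=z'_x$ only if $x\notin\mathcal T$ or $z_x\ne z'_x$. By the Cauchy–Schwarz inequality, for large $n$,

$$\mathbb E\big[2-H^2(P_{\theta,z^*},P_{\theta',z'})\big]\le\frac{2}{\kappa\sqrt n}+\tau\le2\tau .$$

By Markov's inequality, each of these two pairs meets the corresponding condition on $H^2$ in Theorem 5.1, except with probability $2\tau/\gamma=\gamma/8$. Since $|K|\le1$,

$$\frac\gamma2\le\mathbb E\big\langle\Phi(\theta,z)-\Phi(\theta,z^*),\Psi(\theta,z)\big\rangle=2\,\mathbb E\sum_{|S\cap\mathcal T|\text{ odd}}\langle\Phi_S,\Psi_S\rangle\le2\Big(\mathbb E\sum_S|S\cap\mathcal T|\,\|\Psi_S\|^2\Big)^{1/2}.$$

As $\mathcal T$ does not depend on $z$, this says

$$\mathbb E\sum_{x\in\mathcal T}\|\Delta_x\Psi\|^2\ge\tau. \tag{6}$$

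*The weights.* Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$F_x=\chi(L_x)^2\,\|\Delta_x\Psi\|^2+4^{-n}.$$

Then (5) and (6) give (i). Claim (ii) follows from (6), because $\chi(L_x)^2L_x\ge0$ and $\mathbb EL_x=0$. Since $|\nabla L_x|^2=n$,

$$|\nabla F_x|^2/F_x\le4\|\nabla(\chi(L_x)\Delta_x\Psi)\|^2\le8\|\nabla\Delta_x\Psi\|^2+32n\|\Delta_x\Psi\|^2 ,$$

and (5) gives (iii).

*The queries.* Let $I_u$ indicate that the procedure queries some variable below $u$. Until the first such query it has seen none of these variables, so $I_u$ does not depend on them. If $I_u=0$, neither does $\Phi$. Also $\sum_{|u|=k}I_u\le T$.

For fixed values of the other variables, consider the seminorm

$$N_u(f)=\Big(\mathbb E_u\sum_{x\succeq u}\|\Delta_xf\|^2\Big)^{1/2}.$$

Factor $U=U_{\rm out}U_{\rm in}$, where $U_{\rm in}$ acts on the variables below $u$. As in (5), $N_u(U_{\rm in}\Phi)\le I_u/\sqrt\tau$. Minkowski's inequality gives

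$$N_u(\Psi)\le U_{\rm out}I_u/\sqrt\tau=UI_u/\sqrt\tau .$$

For $|u|=k$ we have $w_u\le N_u(\Psi)^2+2^{-n-k}$. Now (iv) follows from $UI_u\le1$ and $\sum_{|u|=k}UI_u\le T$. □

### 5.2 Fluctuations on all scales

Let $\mu$ be the law of $(\text{seed},\theta,z,x)$ whose density is proportional to $F_x$, relative to the original law times counting measure in $x$. Put

$$b_k=\log w_{x_{\le k}},\qquad 1\le k\le n .$$

By (i) and (iv), $b_k\le\log(2/\tau)$ and

$$\mathbb E_\mu e^{-b_k/2}\le\tau^{-1}\,\mathbb E\sum_{|u|=k}\sqrt{w_u}\le(T+1)\,\tau^{-3/2}.$$

Jensen's inequality therefore gives

$$\mathbb E_\mu\Big[\max_kb_k-\frac1n\sum_kb_k\Big]\le2\log(T+1)+\log(2/\tau^4). \tag{7}$$

Theorem 5.1 follows from (7) and the next lemma.

**Lemma 5.2** *For large $h$, the left side of (7) is at least $c\,h^{3/2}$, where $c>0$ depends only on $\gamma$.*

**Proof:** *Step 1: derivatives along the string.* Define

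$$\partial_j=x_j\frac{\partial}{\partial\theta_{x_{<j}}},\qquad \zeta_j=x_j\theta_{x_{<j}},\qquad s_j=\partial_j\log F_x,\qquad r_j=\zeta_j-s_j .$$

For functions $Y$ that are Lipschitz in $\theta$, Gaussian integration by parts gives

$$\mathbb E_\mu\,\partial_jY=\mathbb E_\mu[Yr_j]. \tag{8}$$

Taking $Y=1$ gives $\mathbb E_\mu s_j=\mathbb E_\mu\zeta_j$. Taking $Y=\zeta_j$ gives $\mathbb E_\mu[\zeta_jr_j]=1$, and hence $\mathbb E_\mu r_j^2\le\mathbb E_\mu s_j^2+2$.

Put $\beta=\kappa\tau^2/2$ and $C=40/\tau^3+2$. By (i)–(iii),

$$\sum_j\mathbb E_\mu s_j\ge\beta n,\qquad\sum_j\mathbb E_\mu s_j^2\le Cn,\qquad\sum_j\mathbb E_\mu r_j^2\le Cn. \tag{9}$$

Let $\mathcal F_k$ be generated by the seed, $x_{\le k}$ and the variables not below $x_{\le k}$. These $\sigma$-fields increase with $k$. Write $Y^{(k)}=\mathbb E_\mu[Y\mid\mathcal F_k]$. On the event $\{x_{\le k}=u\}$,

$$Y^{(k)}=w_u^{-1}\,\mathbb E_u\sum_{x\succeq u}F_xY .$$

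For $j\le k$, the operator $\partial_j$ is the same for all $x\succeq u$ and commutes with $\mathbb E_u$. For $j>k$, it acts on a variable that has been averaged out of $w_u$. Therefore

$$\partial_jb_k=s_j^{(k)}\quad(j\le k),\qquad \partial_jb_k=0\quad(j>k). \tag{10}$$

*Step 2: comparing maxima.* Divide $\{1,\dots,n\}$ recursively into quarters. Consider an interval $J$ of this hierarchy with $|J|\ge4$ and consecutive quarters $J_1,\dots,J_4$. We attach to it two *tests*,

$$(A,B,A',B')=(J_1,J_2,J_3,J_4)\quad\text{and}\quad(A,B,A',B')=(J_2,J_3,J_4,J_1).$$

Give each the weight $|J|/(2nh)$. The weights of all tests sum to one. Let $\mathbf E$ be the expectation over $\mu$ and an independent test drawn with these weights, and let $\|\cdot\|_2$ be the corresponding norm. For a test put

$$G=\max_{k\in B}b_k-\max_{k\in B'}b_k .$$

Let $G_J,G'_J$ belong to the two tests of $J$. The identity $\max(y,y')=(y+y')/2+|y-y'|/2$ gives

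$$\max_Jb\ge\frac14\sum_{i=1}^4\max_{J_i}b+\frac14\big(|G_J|+|G'_J|\big).$$

Multiply by $|J|/n$ and sum over $J$. The maxima telescope, leaving

$$\mathbb E_\mu\Big[\max_kb_k-\frac1n\sum_kb_k\Big]\ge\frac h2\,\mathbf E|G|. \tag{11}$$

It remains to show that $\mathbf E|G|$ is at least of order $\sqrt h$.

*Step 3: orthogonality between scales.* Write $s_A$ and $r_A$ for averages over $j\in A$. As the test varies, the vectors $(1_A-1_{A'})/\sqrt{2|A|}$ are orthonormal in $\mathbb R^n$. Bessel's inequality gives $\sum_{\rm tests}|J|(s_A-s_{A'})^2\le8\sum_js_j^2$, and likewise for $r$. By (9),

$$\|s_A-s_{A'}\|_2\le2\sqrt{C/h},\qquad\|r_A-r_{A'}\|_2\le2\sqrt{C/h}. \tag{12}$$

Write $B=\{k_0+1,\dots,k_1\}$. For fixed $j$, the intervals $B$ of the tests with $j\in A$ are disjoint. Indeed, there is at most one on each level, and it is a sibling of the interval containing $j$. The increments of the martingale $(s_j^{(k)})_k$ over these intervals are thus orthogonal. By Jensen's inequality,

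$$\big\|s_A^{(k_1)}-s_A^{(k_0)}\big\|_2^2\le\frac{2}{nh}\sum_j\ \sum_{\text{tests}:\,j\in A}\mathbb E_\mu\big(s_j^{(k_1)}-s_j^{(k_0)}\big)^2\le\frac{2C}h. \tag{13}$$

The same counting gives $\|s_A\|_2^2\le2C$.

*Step 4: a direction in which $G$ moves.* For a given test let

$$\partial=\frac1{|A|}\Big(\sum_{j\in A}\partial_j-\sum_{j\in A'}\partial_j\Big).$$

The interval $B$ lies between $A$ and $A'$, so (10) gives $\partial b_k=s_A^{(k)}$ for $k\in B$. For $k\in B'$, the derivative $\partial b_k$ equals $(s_A-s_{A'})^{(k)}$ in the first test and $0$ in the second.

The function $G$ is Lipschitz in $\theta$. Almost everywhere, $\partial G=\partial b_k-\partial b_{k'}$ for maximizers $k\in B$ and $k'\in B'$. Hence

$$\big|\partial G-s_A^{(k_0)}\big|\le\max_{k\in B}\big|s_A^{(k)}-s_A^{(k_0)}\big|+\max_k\big|(s_A-s_{A'})^{(k)}\big| .$$

Doob's $L_2$ inequality, with (12) and (13), gives $\|\partial G-s_A^{(k_0)}\|_2\le7\sqrt{C/h}$.

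We also have $\mathbf E(s_A+s_{A'})/2=n^{-1}\sum_j\mathbb E_\mu s_j\ge\beta$. By (12),

$$\mathbf E\,s_A^{(k_0)}=\mathbf E\,s_A\ge\beta-\sqrt{C/h}.$$

For large $h$ we conclude that

$$\mathbf E\,\partial G\ge\beta/2,\qquad\|\partial G\|_2\le2\sqrt C. \tag{14}$$

*Step 5: $G$ is spread out.* Let $R=(\beta/8)\sqrt{h/C}$, and let $\bar G$ be $G$ clipped to $[-R,R]$. By (8) and (12),

$$\mathbf E\big[1_{|G|<R}\,\partial G\big]=\mathbf E\,\partial\bar G=\mathbf E\big[\bar G\,(r_A-r_{A'})\big]\le2R\sqrt{C/h}=\beta/4 .$$

Together with (14), the Cauchy–Schwarz and Markov inequalities give

$$\beta/4\le\mathbf E\big[1_{|G|\ge R}\,\partial G\big]\le2\sqrt C\,\big(\mathbf E|G|/R\big)^{1/2}.$$

Thus $\mathbf E|G|\ge\beta^3\sqrt h/(512\,C^{3/2})$, and (11) finishes the proof. □

**Proof of the lower bound in Theorem 2.2:** Compose an $\varepsilon$-accurate map with the feature map of the Gaussian kernel $e^{-\|y-y'\|^2}$. The new features have norm one and need no further queries.

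Choose $\gamma\le0.03$ with $\eta(\sqrt\gamma)^2\le0.05$. If $H^2(P,Q)\le\gamma$, then $D^2(P,Q)\le0.05$, so

$$K(P,Q)\ge\tfrac23e^{-0.3}>0.49.$$

If $H^2(P,Q)\ge2-\gamma$, then $D^2(P,Q)\ge1.95$, so

$$K(P,Q)\le\tfrac13+\tfrac23e^{-1.7}<0.46.$$

Theorem 5.1 applies with $a=0.46$. □

## 6 Applications

The histograms are nonnegative, and each bin carries a string. They can therefore be used for sampling, through the standard rule of correlated sampling [13].

Attach to each bin an independent unit-rate Poisson process of points (time, height) in $(0,\infty)^2$. A nonzero histogram $f$ selects the bin $c$ that has the earliest point of height at most $f(c)$. The bin $c$ is selected with probability $f(c)/\|f\|_1$. Two histograms $f,f'$ select different bins with probability at most $\|f-f'\|_1/\|\max(f,f')\|_1$.

### 6.1 Coupling without communication

For probability measures with $t=\frac12\|P-Q\|_1$, the last bound is $2t/(1+t)$. It is optimal even with unlimited computation [5].

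**Corollary 6.1** *Fix $0<\varepsilon\le1/4$. Consider seeded samplers $X(P)\in\Sigma^n$ whose law differs from $P$ by at most $\varepsilon$ on every event, and which satisfy*

$$\Pr[X(P)\ne X(Q)]\le\frac{2t}{1+t}+\varepsilon$$

*for all $P,Q$. The least number of queries of such a sampler is $\exp(\Theta(\log^{3/2}n))$.*

**Proof:** Normalize $\tilde P$, or replace it by a fixed point mass if it vanishes. By Lemma 4.3, this changes it by at most $\sqrt\delta$ in expected $\ell_1$ norm. Select a bin $c$ and return $x(c)$.

By (3), the image of $\tilde P$ under $x(\cdot)$ has mean $P$. Apply Theorem 4.1 to total variation, and use the concavity of $2t/(1+t)$. Both requirements then hold with $\varepsilon/2$ for sufficiently small constants $\alpha,\delta$. Stopping after $4/\varepsilon$ times the bound on the expected number of queries gives the upper bound.

For the lower bound, let $\Phi(P)$ be the unit basis vector indexed by $X(P)$, so that $K(P,Q)=\Pr[X(P)=X(Q)]$. If $H^2\le\gamma$, then $t\le\sqrt\gamma$ and $K\ge3/4-2\sqrt\gamma$. If $H^2\ge2-\gamma$, then $K\le1-t+2\varepsilon\le(1+\gamma)/2$. Theorem 5.1 applies for small $\gamma$. □

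### 6.2 Models with finitely many states

Suppose that the next-symbol law depends only on the position and on one of $r$ states. Suppose also that the next state is determined by the position, the state and the symbol. Examples are product measures ($r=1$) and Markov chains ($r=|\Sigma|$). We count operations on real numbers and bin labels, and look-ups in the seed, at unit cost.

**Proposition 6.1** *For explicitly given models of this kind, histograms satisfying Theorem 4.1(b) can be computed in expected time $O(nr(|\Sigma|+M^2))$, where $M=(64n/\delta)\,e^{9\sqrt\ell/\alpha}$. For fixed $\alpha,\delta$ and $\Sigma$ this is $r\,n^{3+o(1)}$.*

**Proof:** Take $m=64n/\delta$. In Section 4.2, use one copy of $\Pi_{h-1}$, independent of $\Pi$, in place of all the $\Pi^a$. Equation (3) still holds.

By Minkowski's inequality, the second term of (4) is now at most

$$V_{h-1}\,\mathbb E\Big(\sum_{a\in\Pi}\widehat{P_*}(a)\Big)^2\le V_{h-1}(1+V_{h-1}).$$

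Hence $1+V_h\le(1+1/m)(1+V_{h-1})^2$, and $V_{\ell-1}\le e^{2n/m}-1\le\delta/16$. So Lemma 4.3 and Theorem 4.1(b) remain valid.

There is now one random set for each of the $2n-1$ dyadic blocks. Working upwards, compute one histogram for each block and entry state, and store the exit state with each bin. By (3) and Lemma 3.1, each merge examines at most $M^2$ pairs and $M^2+M$ Poisson points in expectation. □

Kindler, O'Donnell, Rao and Wigderson [15] showed that $\mathbb R^n$ can be rounded to $\mathbb Z^n$ with a dimension-free probability of separating nearby points. Their procedure takes exponential time. Proposition 6.1 gives a polynomial one, in the cost model above.

**Corollary 6.2** *There is a seeded map $X:\mathbb R^n\to\mathbb Z^n$, computable in expected polynomial time, such that $\|X(y)-y\|_\infty<1$ and $\Pr[X(y)\ne X(y')]\le10\|y-y'\|_2$.*

**Proof:** Let $P_y$ be the product measure whose $j$-th factor gives mass $\cos^2(\pi(y_j-k)/2)$ to each integer $k$ with $|y_j-k|<1$. The construction applies to the alphabet $\mathbb Z$, since each factor has at most two atoms. The square root of a factor moves in $\ell_2(\mathbb Z)$ at speed $\pi/2$. By (2), $H(P_y,P_{y'})\le\frac\pi2\|y-y'\|_2$.

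Take $\alpha=\delta=1$ and proceed in independent rounds. In each round, build $\tilde P_y$ and apply the selection rule to the points of time at most $1$. Return the string of the first bin selected.

With $Z=\|\tilde P_y\|_1$, a round succeeds with probability $\mathbb E(1-e^{-Z})\ge1-\frac12\mathbb EZ^2\ge15/32$. Its outcomes for $y$ and $y'$ differ with probability at most

$$\mathbb E\|\tilde P_y-\tilde P_{y'}\|_1\le2H(\hat P_y,\hat P_{y'})\le\sqrt2\,\pi\,\|y-y'\|_2 .$$

Summing over the rounds gives the constant $32\sqrt2\,\pi/15<10$. □

## 7 Conclusion

One sparse histogram represents a sequence model for all covariant Hilbertian metrics at once. Kernels on such models, and model selection among these kernels, thereby reduce to the histogram case. The reduction costs $\exp(O(\log^{3/2}n))$ queries, and every feature map that separates close measures from nearly disjoint ones needs $\exp(\Omega(\log^{3/2}n))$.

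We have not determined the constant in the exponent or its optimal dependence on the accuracy. The lower bound concerns query access, and it remains open whether explicitly given hidden Markov models admit feature maps in time polynomial in the length and the number of states.
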